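\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1_\omega}
\newcommand{\dd}{\mathsf d}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\title{\textbf{Large-Time Approximate Controllability of Fractional Diffusion-Wave Systems of Order $q\in\,]1,2[$ with Nonlinearities of Arbitrary One-Sided Growth}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the Caputo equation ${}^cD^qz=\Delta z+\mu z+f+\one u$ with Dirichlet conditions on a smooth bounded domain $\Omega$, controlled from a smooth interior open set $\omega$. The two initial conditions may contain bounded nonlocal terms, subject to a contraction or support condition. The continuous nonlinearity $f$ may contain a Volterra term. It must stay bounded as $z\to+\infty$, but its growth as $z\to-\infty$ is arbitrary. Let $\lambda_*$ be the first Dirichlet eigenvalue of $\Omega\setminus\overline\omega$. For $1<q<2$ and $\mu<\lambda_*$, we prove that the final position is approximately controllable in the uniform norm, at every time beyond a threshold independent of $f$ and of the data. The final velocity is not prescribed. For $f=e^{-z}$ and $0<q<2$, both conditions $q>1$ and $\mu<\lambda_*$ are necessary. In this case the minimal control time is positive, and it is asymptotic to $(\lambda_*-\mu)^{-1}\log\frac1{q-1}$ as $q\downarrow1$. The proof rests on a trajectory of the linear system that starts from rest, stays positive, and returns exactly to zero.
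\end{abstract}
{\bf AMS:} 93B05, 35R11, 93C20, 93C10.

\section{Introduction}
Equations with a time derivative of order $q\in(1,2)$ describe media with memory whose behaviour lies between diffusion and wave propagation. They have neither the maximum principle of the heat equation nor the reversibility of the wave equation.

Approximate controllability is the natural control problem for these equations. Fractional systems cannot be brought to rest \cite{LZ}, and for $q<1$ even reaching zero at one instant is impossible in general with localized controls \cite{CEM}. On the other hand, the linear equation is approximately controllable from any open set, as shown by Fujishiro and Yamamoto \cite{FY} for $q<1$ and by Keyantuo and Warma \cite{KW} for $1<q<2$. See \cite{CCEM} for a recent survey of nonlocal equations. The main question in the semilinear theory is which nonlinearities preserve this property. Lian, Fan and Li \cite{LFL} studied it for $1<q<2$ in Hilbert spaces. Aberqi, Ech-chaffani and Karite \cite{AEK}, whose paper is our starting point, considered in a Banach space the system
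\[
{}^cD^qz=-\mathcal Az+f\Big(\theta,z,\int_0^\theta g(\theta,\tau,z(\tau))d\tau\Big)+Bu,\qquad z(0)+\phi(z)=z_0,\quad z'(0)+\psi(z)=z_1 .
\]
As is usual in this subject, their controllability theorem assumes that $f$ is uniformly bounded, and its argument is of the same kind as for $q\le1$.

For $q=1$ there are good reasons to restrict the growth of $f$. Globally Lipschitz terms are allowed \cite{FPZ}, and there are global results for terms exceeding linear growth by a small power of a logarithm \cite{FCZ,LB,barrier}. But an example of Bamberger, reported in \cite{Henry}, shows that an absorption of power type prevents approximate controllability at every time. Failure can already occur at growth $|s|\log^r|s|$ with $r>2$ \cite{FCZ}.

We show that the situation changes as soon as $q>1$: a bound on one half-line is then enough. Let $\Omega\subset\mathbb R^n$ be a bounded connected open set, and let $\omega$ be a nonempty open set with $\overline\omega\subset\Omega$, both with $C^\infty$ boundary. On $J=[0,a]$ we consider
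\begin{equation}\label{sys}
\begin{cases}
{}^cD^qz=\Delta z+\mu z+F(z)+\one u&\text{in }Q=(0,a)\times\Omega,\\
z=0&\text{on }J\times\partial\Omega,\\
z(0)+\phi(z)=z_0,\qquad z'(0)+\psi(z)=z_1,
\end{cases}
\end{equation}
where $\mu\in\mathbb R$, the condition on $z'(0)$ is omitted if $q\le1$, and
\[
F(z)(\theta,x)=f\Big(\theta,x,z(\theta,x),\int_0^\theta g(\theta,\tau,x,z(\tau,x))\,d\tau\Big).
\]
The state space is the nonreflexive Banach space $Z=C_0(\Omega)$. As in \cite{AEK}, the quantity to be controlled is $z(a)$. Let $\lambda_\Omega<\lambda_*$ be the first Dirichlet eigenvalues of $-\Delta$ in $\Omega$ and in $\Omega\setminus\overline\omega$. For bounded nonlocal terms satisfying $(\mathcal H_3)$ below, our results are the following.
\begin{itemize}
\item[(i)] Let $1<q<2$ and $\mu<\lambda_*$. Beyond a time depending only on $\Omega,\omega,q,\mu$, system \eqref{sys} is approximately controllable for every continuous nonlinearity that stays bounded as $z\to+\infty$, in the sense of $(\mathcal H_2)$. No growth or sign condition is imposed as $z\to-\infty$. If $\mu<\lambda_\Omega$, nonnegative controls suffice (Theorem~\ref{main}).
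\item[(ii)] For $f=e^{-z}$, and for every nonlinearity with the lower bound $(\mathcal H_4)$, approximate controllability fails at all times if $0<q\le1$ or $\mu\ge\lambda_*$. In the remaining cases with $q<2$ it fails before an explicit positive time, given by the first zero of a Mittag-Leffler function (Theorem~\ref{neg}).
\item[(iii)] For $\mu<\lambda_*$, the sufficient time in (i) and the necessary time in (ii) can be matched to leading order as $q\downarrow1$. Both are asymptotic to $(\lambda_*-\mu)^{-1}\log\frac1{q-1}$ (Theorem~\ref{time}).
\end{itemize}
We know of no earlier global approximate controllability theorem for a time-fractional equation with a localized control and a nonlinearity of exponential growth.

The reason for (i) is that ${}^cD^q$ annihilates affine functions when $q>1$. If $w>0$ is a controlled steady state, then $(a-\theta)w$ is a trajectory of the linear system that is positive before time $a$ and zero at time $a$. Near a large multiple of it, the nonlinearity is bounded except on a set of small measure. However, this trajectory does not start from rest. We must launch it without losing positivity, although there is no maximum principle. We must then cancel exactly the memory that the launch leaves at time $a$.

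The use of a trajectory going from zero to zero is Coron's return method \cite{Coron}. Le Balc'h \cite{LB} used a control to give the state a sign, for slightly superlinear heat equations. We also borrow slowly varying controls from \cite{CT}, the transfer of controls between equations from \cite{Miller}, subordination from \cite{Baz}, and the compactness argument for bounded perturbations from \cite{Seidman}. Minimal times caused by sign constraints are known for heat and wave equations \cite{LTZ,PZ1,PZ2}; in (ii) no constraint is imposed.

Section~\ref{sec2} collects the definitions and the known results that we use. Section~\ref{sec3} contains the theorems and their proofs. Examples and a conclusion follow.

\section{Preliminaries}\label{sec2}
The space $Z$ consists of the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$, with the supremum norm $\|\cdot\|$. We put $X=Z\cap C^1(\overline\Omega)$, with the $C^1$ norm, and $\dd(x)=\operatorname{dist}(x,\partial\Omega)$. We shall often use that
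\[
|v|\le\|v\|_X\,\dd\qquad(v\in X).
\]
The scalar product of $L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$, and $s^-=\max(-s,0)$. Functions on $\omega$ are extended by zero to $\Omega$, and controls are extended by zero to negative times. Spaces are complexified when necessary.

\begin{definition}[\cite{Pod}]
For $q>0$ we set $I^qy(\theta)=\frac1{\Gamma(q)}\int_0^\theta(\theta-\tau)^{q-1}y(\tau)d\tau$. The Caputo derivative is ${}^cD^qy=I^{j-q}y^{(j)}$, where $j=\lceil q\rceil$ and $I^0$ is the identity. The Mittag-Leffler function is $E_{q,\beta}(\xi)=\sum_{k\ge0}\xi^k/\Gamma(qk+\beta)$.
\end{definition}
For $k\in\mathbb R$ and bounded $b$, the unique continuous solution of $y=y_0+\theta y_1+I^q(-ky+b)$ is
\begin{equation}\label{scalar}
y(\theta)=E_{q,1}(-k\theta^q)y_0+\theta E_{q,2}(-k\theta^q)y_1+\int_0^\theta\tau^{q-1}E_{q,q}(-k\tau^q)\,b(\theta-\tau)\,d\tau .
\end{equation}

\begin{definition}
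Let $u\in L^\infty((0,a)\times\omega)$. A function $z\in C(J,Z)$ is a solution of \eqref{sys} if, for all $\chi\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\theta\in J$,
\begin{equation}\label{weak}
\langle z(\theta),\chi\rangle=\langle\zeta_0+\theta\zeta_1,\chi\rangle+I^q\big[\langle z,\Delta\chi+\mu\chi\rangle+\langle F(z)+u,\chi\rangle\big](\theta).
\end{equation}
Here $\zeta_0=z_0-\phi(z)$, while $\zeta_1=z_1-\psi(z)$ if $q>1$ and $\zeta_1=0$ if $q\le1$.
\end{definition}

\begin{definition}
System \eqref{sys} is approximately controllable on $[0,a]$ if, for all $z_0,z_1,z_d\in Z$ and $\varepsilon>0$, there are a control $u$ and a corresponding solution $z$ with $\|z(a)-z_d\|<\varepsilon$.
\end{definition}

A feedback supported in $\omega$ makes the linear part coercive.
\begin{lemma}\label{feedback}
Let $\alpha_0<\lambda_*-\mu$. There is $V\in C_c^\infty(\omega)$ such that the first eigenvalue $\alpha$ of the Dirichlet operator $A=-\Delta-\mu+V$ exceeds $\alpha_0$.
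\end{lemma}
\begin{proof}
Let $0\le V_k\in C_c^\infty(\omega)$ increase pointwise to $+\infty$ on $\omega$. Suppose that all the first eigenvalues are at most $\alpha_0$. A subsequence of the normalized eigenfunctions then converges, weakly in $H_0^1$ and strongly in $L^2$, to some $v$ with $\|v\|_{L^2}=1$, $\|\nabla v\|_{L^2}^2\le\alpha_0+\mu$ and $v=0$ in $\omega$. As $\partial\omega$ is smooth, $v\in H_0^1(\Omega\setminus\overline\omega)$. Hence $\lambda_*\le\alpha_0+\mu$, a contradiction.
\end{proof}

Except in Subsection~\ref{secneg} and Corollary~\ref{cor}, we assume $\mu<\lambda_*$. We fix $V$ with $\alpha>0$, taking $V=0$ if $\mu<\lambda_\Omega$. We also fix
\[
q_0\in(1,2),\qquad \vartheta\in(\pi/2,\pi/q_0),\qquad p=2n+3,
\]
and let $q\in[1,q_0]$. Unless stated otherwise, the positive constants $c,C$ depend on these fixed choices but not on $q$. We use the following known facts.
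\begin{itemize}
\item[(F1)] On each sector $|\arg\nu|\le\vartheta_1<\pi$, the norm of $(\nu+A)^{-1}$ is at most $C(1+|\nu|)^{-1}$ on $L^p(\Omega)$ and on $Z$, and at most $C$ from $L^p$ to $W^{2,p}$. The semigroup $e^{-sA}$ is strongly continuous on $Z$ \cite{Agmon,Ouh}. Since $n/p<1/2$, the Gagliardo--Nirenberg inequality gives $\|(\nu+A)^{-1}\|_{L^p\to X}\le C(1+|\nu|)^{-1/4}$.
\item[(F2)] The operators $e^{-sA}$ and $(\nu+A)^{-1}$, $\nu\ge0$, preserve positivity. By Hopf's lemma, $A^{-1}\one$ and the positive first eigenfunction of $A$ lie between $c\,\dd$ and $C\dd$.
\item[(F3)] For $0<S\le1$ and $r\in L^2(\Omega)$, there is $k\in L^\infty((0,S)\times\omega)$ with $e^{-SA}r=\int_0^Se^{-(S-\sigma)A}k(\sigma)d\sigma$ and $\|k\|_\infty\le e^{C/S}\|r\|_{L^2}$. This is null controllability of the heat equation with bounded controls \cite[Theorem 3.1]{FCZ}.
\item[(F4)] There is $\rho\in C^2(\overline\Omega)$ with $\rho>0$ in $\Omega$, $\rho=0$ on $\partial\Omega$ and $\nabla\rho\ne0$ on $\overline\Omega\setminus\omega$ \cite[Lemma 1.1]{FI}. In particular $\rho\ge c\,\dd$.
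\item[(F5)] For $0<\gamma<1$, the functions $e^{-\tau\lambda^\gamma}$, $\tau\ge0$, are the Laplace transforms of a convolution semigroup of probability measures on $[0,\infty)$. For $\tau>0$ these have bounded densities in $C^\infty(\mathbb R)$, which are positive exactly on $(0,\infty)$ \cite{Zol}.
\end{itemize}

Let $\mathcal C$ be the union of the rays $\arg\lambda=\pm\vartheta$, oriented upwards. By (F1), $-A$ generates a bounded, strongly continuous $q$-order cosine family on $Z$ \cite{Baz}. This family and the associated sine and Riemann--Liouville families are
\[
C_q(\theta)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda\theta}\lambda^{q-1}(\lambda^q+A)^{-1}d\lambda,\qquad S_q=I^1C_q,\qquad
P_q(\theta)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda\theta}(\lambda^q+A)^{-1}d\lambda .
\]
Thus $P_1(\theta)=e^{-\theta A}$, and $P_q$ has Laplace transform $(\lambda^q+A)^{-1}$. Put $M=\sup_\theta\|C_q(\theta)\|_{Z\to Z}$. Testing \eqref{weak} with the eigenfunctions of $A$ and using \eqref{scalar}, we see that for $q>1$ it is equivalent to the mild formulation
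\begin{equation}\label{mild}
z=C_q(\cdot)[z_0-\phi(z)]+S_q(\cdot)[z_1-\psi(z)]+P_q*\big(F(z)+\tilde u\big),\qquad \tilde u=u+Vz .
\end{equation}
Since $V$ is supported in $\omega$, we may regard $\tilde u$ as the control.

\begin{lemma}\label{basic}
We have $\|P_q(\theta)\|_{L^p\to X}\le C\min(\theta^{-3/4},\theta^{-q-1})$. If $q>1$, then
\begin{equation}\label{moments}
\int_0^\infty P_q(\tau)\,d\tau=A^{-1},\qquad\int_0^\infty\tau P_q(\tau)\,d\tau=0 .
\end{equation}
The maps $h\mapsto P_q*h$ and $\zeta\mapsto S_q(\cdot)\zeta$ are compact from $L^p(Q)$ and $Z$, respectively, into $C(J,Z)$. For $\theta_0>0$, the map $\zeta\mapsto C_q(\cdot)\zeta$ is compact from $Z$ into $C([\theta_0,a],Z)$.
\end{lemma}
\begin{proof}
The bound $C\theta^{-3/4}$ follows from (F1). Since $\int_{\mathcal C}e^{\lambda\theta}d\lambda=0$, we may subtract $A^{-1}$ from the resolvent in the definition of $P_q$. The difference has norm at most $C|\lambda|^q$, which gives the bound $C\theta^{-q-1}$. Letting $\lambda\downarrow0$ in the Laplace transform and in its derivative gives \eqref{moments}.

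Because $p>4$, we have $P_q\in L^{p'}(0,a;\mathcal L(L^p,X))$. So convolution maps bounded subsets of $L^p(Q)$ to bounded equicontinuous subsets of $C(J,X)$. Also $C_q$ is continuous from $(0,\infty)$ to $\mathcal L(Z,X)$. As $X$ embeds compactly in $Z$, the Arzel\`a--Ascoli theorem applies in both cases. Finally, $\zeta\mapsto S_q(\cdot)\zeta$ is the norm limit, as $\theta_0\to0$, of the compact maps $\zeta\mapsto\int_{\min(\theta,\theta_0)}^\theta C_q(\tau)\zeta\,d\tau$.
\end{proof}

The second identity in \eqref{moments} is false for $q=1$. It is the source of the difference between the two cases. Our last tool is the following classical theorem.

\begin{theorem}[Krasnoselskii]\label{Kras}
Let $\mathcal B$ be a nonempty bounded closed convex subset of a Banach space. Let $\mathcal G_1,\mathcal G_2$ be maps on $\mathcal B$ such that $\mathcal G_1v+\mathcal G_2v'\in\mathcal B$ for all $v,v'\in\mathcal B$. If $\mathcal G_1$ is a contraction and $\mathcal G_2$ is continuous with relatively compact range, then $\mathcal G_1+\mathcal G_2$ has a fixed point.
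\end{theorem}

\section{Main result}\label{sec3}
We first construct the returning trajectory and deduce approximate controllability from it. We then show that the conditions on $q$ and $\mu$ are necessary, and study the control time.

\subsection{Assumptions on data}
\begin{itemize}
\item[$(\mathcal H_1)$] The functions $f:J\times\overline\Omega\times\mathbb R^2\to\mathbb R$ and $g:J^2\times\overline\Omega\times\mathbb R\to\mathbb R$ are continuous.
\item[$(\mathcal H_2)$] There is a nonincreasing function $m:\mathbb R\to(0,\infty)$ such that, for all $z\in C(J,Z)$,
\[
|F(z)(\theta,x)|\le m(z(\theta,x))+\int_0^\theta m(z(\tau,x))\,d\tau .
\]
\item[$(\mathcal H_3)$] The maps $\phi,\psi:C(J,Z)\to Z$ are continuous and have bounded ranges. Moreover, either (i) $\phi$ is Lipschitz with a constant $d_1$ such that $Md_1<1$, or (ii) $\phi(z)$ depends only on the restriction of $z$ to $[\theta_0,a]$, for some $\theta_0>0$.
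\end{itemize}

\subsection{Example}
Any continuous function $f(s)$ that is bounded on $[0,\infty)$ satisfies $(\mathcal H_2)$, with $m(s)=1+\sup_{s'\ge s}|f(s')|$. This includes $\pm e^{-s}$, $\pm(s^-)^r$ for every $r>0$, and $\exp(e^{-s})\sin s$. More generally, $(\mathcal H_2)$ holds if $|f(\theta,x,s,w)|\le m(s)+|w|$ and $|g(\theta,\tau,x,s)|\le m(s)$. It also holds, with arbitrary $g$, if $|f(\theta,x,s,w)|\le m(s)$. The change $z\mapsto-z$ exchanges the two half-lines.

The multipoint maps $z\mapsto\sum_ia_i\tanh z(\theta_i)$ with $0<\theta_i\le a$ satisfy $(\mathcal H_3)$, whatever the size of the coefficients.

\subsection{Existence of a positive return}
\begin{definition}
A \emph{positive return in time $a$} is a function $Y=P_q*U$, with $U\in L^\infty((0,a)\times\omega)$, such that $Y(a)=0$ and, for each $\theta_0\in(0,a)$, there is $c_0>0$ with $Y(\theta)\ge c_0(a-\theta)\dd$ on $[\theta_0,a]$.
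\end{definition}
This notion does not depend on $V$, because a change of $V$ can be absorbed in $U$.

To obtain $Y(a)=0$ exactly, we use a space of states that the heat equation can reach. Let $\mathcal W$ be the Banach space of Lipschitz maps $h:[0,\infty)\to L^\infty(\omega)$ with $h(0)=0$ and $h=0$ on $[1,\infty)$, normed by the Lipschitz constant $\Lip h$. Put
\[
\cR=\Big\{\int_0^1e^{-sA}h(s)\,ds:\ h\in\mathcal W\Big\}.
\]
With the quotient norm, $\cR$ is a Banach space. By Lemma~\ref{basic} it embeds continuously in $X$. The next lemma shows that the memory of past controls belongs to $\cR$.

\begin{lemma}\label{memory}
For $0<S\le1$ and $r\in L^2(\Omega)$, we have $\|e^{-SA}r\|_\cR\le e^{C/S}\|r\|_{L^2}$. For $v\in L^\infty(\omega)$, the map $\theta\mapsto P_q(\theta)v$ is continuous from $[1,\infty)$ to $\cR$. Moreover $A^{-2}v\in\cR$, and for $\theta\ge1$,
\begin{gather}
\|P_q(\theta)v\|_\cR\le C\theta^{-q-1}\|v\|_\infty,\qquad \|e^{-\theta A}v\|_\cR\le Ce^{-\alpha\theta}\|v\|_\infty,\label{tail}\\
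\big\|P_q(\theta)v-e^{-\theta A}v+c_q\theta^{-q-1}A^{-2}v\big\|_\cR\le C(q-1)\theta^{-5/2}\|v\|_\infty,\label{expansion}
\end{gather}
where $c_q=1/\Gamma(-q)=q(q-1)/\Gamma(2-q)$.
\end{lemma}
\begin{proof}
\textbf{Step I: the semigroup.} Choose $0\le\beta\in C_c^\infty(S/2,S)$ with $\int\beta=1$ and $|\beta'|\le CS^{-2}$. We have $\int\beta(s)e^{-s\lambda}ds\ge e^{-S\lambda}$ for $\lambda>0$. So the spectral theorem gives $r'$ with $\|r'\|_{L^2}\le\|r\|_{L^2}$ and $e^{-SA}r=\int\beta(s)e^{-sA}r'ds$. Let $k$ be given by (F3) for the datum $r'$ and the time $S/2$. Then $e^{-sA}r'=\int_0^{S/2}e^{-(s-\sigma)A}k(\sigma)d\sigma$ for $s\ge S/2$, and hence
\[
e^{-SA}r=\int_0^1e^{-sA}h(s)\,ds,\qquad h(s)=\int_0^{S/2}\beta(s+\sigma)k(\sigma)\,d\sigma .
\]
Here $h\in\mathcal W$ and $\Lip h\le e^{C/S}\|r\|_{L^2}$. Taking $S=1$ and $r=e^{-(\theta-1)A}v$ gives the second bound in \eqref{tail}.

\textbf{Step II: the resolvent.} Let $\|v\|_\infty\le1$. Fix $\vartheta_1\in(q_0\vartheta,\pi)$ and put
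\[
\varrho(\nu)=(\nu+A)^{-1}v-A^{-1}v,\qquad\nu\in\Sigma=\{|\arg\nu|<\vartheta_1\}\cup\{|\nu|<\alpha/2\}.
\]
Let $S=\frac12(1+|\nu|)^{-1/2}$. Let $\chi_\nu$ equal $1$ on $[0,S]$, vanish on $[2S,\infty)$, and be affine in between. Integrating the derivative of $\chi_\nu(s)e^{-s(\nu+A)}(\nu+A)^{-1}v$ gives
\[
(\nu+A)^{-1}v=\int_0^1e^{-sA}\chi_\nu(s)e^{-\nu s}v\,ds+e^{-SA}r_\nu,\qquad
r_\nu=\frac1S\int_S^{2S}e^{-\nu s}e^{-(s-S)A}(\nu+A)^{-1}v\,ds .
\]
Since $2S|\nu|\le\sqrt{|\nu|}$, we have $\|r_\nu\|_{L^2}\le Ce^{\sqrt{|\nu|}}$. Subtract the same identity with $\nu=0$. The function $(\chi_\nu(s)e^{-\nu s}-\chi_0(s))v$ belongs to $\mathcal W$, so Step I yields
\[
\|\varrho(\nu)\|_\cR\le Ce^{C\sqrt{|\nu|}}\qquad(\nu\in\Sigma).
\]
A locally bounded Banach-valued function is holomorphic if it is so after composition with each member of a separating family of functionals \cite[Theorem A.7]{ABHN}. Since $\varrho$ is holomorphic in $L^2$, it is therefore holomorphic in $\cR$, and $\varrho'(0)=-A^{-2}v\in\cR$. The sector $|\arg\nu|\le q_0\vartheta$ is at positive distance from $\mathbb C\setminus\Sigma$. On it, Cauchy's estimates give bounds of the same form for $\varrho'$ and $\varrho''$. Integrating them along $[0,\nu]$, we obtain
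\begin{equation}\label{rho}
\|\varrho(\nu)\|_\cR+\|\varrho'(\nu)-\varrho'(0)\|_\cR\le C|\nu|e^{C\sqrt{|\nu|}}\qquad(|\arg\nu|\le q_0\vartheta).
\end{equation}

\textbf{Step III: the contour integral.} We have $P_q(\theta)v=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda\theta}\varrho(\lambda^q)d\lambda$. Since $q_0<2$,
\[
|e^{\lambda\theta}|\,e^{C|\lambda|^{s/2}}\le C'e^{-c\theta|\lambda|}\qquad(\lambda\in\mathcal C,\ \theta\ge1,\ 1\le s\le q_0).
\]
By \eqref{rho}, the integral converges in $\cR$, is continuous in $\theta$, and has norm at most $C\theta^{-q-1}$. Next write
\[
\varrho(\lambda^q)-\varrho(\lambda)=-(\lambda^q-\lambda)A^{-2}v+\int_1^q[\varrho'(\lambda^s)-\varrho'(0)]\lambda^s\log\lambda\,ds .
\]
By Hankel's formula, the first term contributes $-c_q\theta^{-q-1}A^{-2}v$ to $P_q(\theta)v-P_1(\theta)v$. By \eqref{rho}, the second has norm at most $C(q-1)|\lambda|^{3/2}\exp(C|\lambda|^{q_0/2})$. This proves \eqref{expansion}.
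\end{proof}

\begin{lemma}\label{exact}
There is $L\ge2$, independent of $q\in(1,q_0]$, with the following property. For every real $y\in\cR$ there is a real Lipschitz map $w:\mathbb R\to L^\infty(\omega)$, vanishing outside $[0,L]$, such that
\[
y=\int_0^LP_q(\tau)w(\tau)\,d\tau,\qquad\Lip w\le12\|y\|_\cR .
\]
Consequently, for $a\ge L$, the states $(P_q*u)(a)$ with $u\in C_c^\infty((0,a)\times\omega)$ are dense in $Z$.
\end{lemma}
\begin{proof}
Let $\pi_\tau$ be the probability measure with Laplace transform $e^{-\tau\lambda^{1/q}}$. For every continuous $h:[0,\infty)\to L^p(\Omega)$ tending to zero at infinity,
\begin{equation}\label{sub}
\int_0^\infty e^{-sA}h(s)\,ds=\int_0^\infty P_q(\tau)\tilde h(\tau)\,d\tau,\qquad\text{where }\tilde h(\tau)=\int h\,d\pi_\tau .
\end{equation}
Indeed, for $h(s)=e^{-\lambda s}v$ with $\lambda>0$, both sides equal $(\lambda+A)^{-1}v$. Such functions span a dense subspace for the uniform norm, and both sides are continuous for that norm.

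Represent $y$ by some $h\in\mathcal W$ with $\Lip h\le2\|y\|_\cR$. Then $\tilde h(0)=0$ and $\|\tilde h\|_\infty\le\Lip h$. Moreover,
\[
\|h(s+s')-h(s)\|_\infty\le\min(s',1)\Lip h\le2(1-e^{-s'})\Lip h .
\]
Since $\pi_{\tau+\tau'}=\pi_\tau*\pi_{\tau'}$, it follows that $\|\tilde h(\tau+\tau')-\tilde h(\tau)\|_\infty\le2(1-e^{-\tau'})\Lip h$. Thus $\Lip\tilde h\le2\Lip h$.

Let $\chi$ equal $1$ on $[0,L-1]$, vanish on $[L,\infty)$, and be affine in between. Then $w_1=\chi\tilde h$ satisfies $\Lip w_1\le6\|y\|_\cR$. By \eqref{sub} and \eqref{tail},
\[
\Big\|y-\int_0^LP_q(\tau)w_1(\tau)d\tau\Big\|_\cR\le C\|y\|_\cR\int_{L-1}^\infty\tau^{-2}d\tau\le\tfrac12\|y\|_\cR
\]
if $L$ is large enough. Repeat the construction for the remainder, sum the resulting geometric series, and take the real part. This gives $w$.

For $a\ge L$, the control $w(a-\cdot)$ reaches $y$ at time $a$. The space $\cR$ contains $e^{-SA}Z$ for all $S\in(0,1]$, so it is dense in $Z$. Approximating the controls in $L^p$ and using Lemma~\ref{basic} proves the last assertion.
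\end{proof}

The next lemma replaces the maximum principle at the start of the motion. Fix $\gamma\in(q_0/2,1)$, and let $\eta$ be the density with Laplace transform $e^{-\lambda^\gamma}$.

\begin{lemma}\label{start}
There are $\delta\in(0,1/2)$ and a continuous function $c_1:(0,\delta]\to(0,\infty)$ such that, for all $q\in[1,q_0]$ and $b\ge1$,
\[
\big(P_q*(\eta(\cdot/b)\one)\big)(b\theta)\ge c_1(\theta)\,\dd\qquad(0<\theta\le\delta).
\]
\end{lemma}
\begin{proof}
\textbf{Step I: an elliptic lower bound.} Let $\nu\ge0$ and $w=e^{k\rho}-1$, where $k=K\sqrt{1+\nu}$ and $\rho$ is given by (F4). Then
\[
(\nu+A)w\le e^{k\rho}\big(\nu+C+Ck-k^2|\nabla\rho|^2\big).
\]
For a large fixed $K$, the right side is nonpositive outside $\omega$ and at most $e^{C\sqrt{1+\nu}}$ in $\omega$. Since $w\ge c\,\dd$, (F2) gives
\begin{equation}\label{lower}
(\nu+A)^{-1}\one\ge e^{-C\sqrt{1+\nu}}\,\dd\qquad(\nu\ge0).
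\end{equation}

\textbf{Step II: Laplace inversion.} The function of $\theta$ in the statement has Laplace transform $e^{-\lambda^\gamma}((\lambda/b)^q+A)^{-1}\one$. Define $\sigma$ by $\theta=\gamma\sigma^{\gamma-1}$, and put $N=\sigma^\gamma$ and $\nu=(\sigma/b)^q$. As $\theta\to0$ we have $N\to\infty$ and $0<\nu\le N^{q_0/\gamma}$. By inversion on the line $\re\lambda=\sigma$, the function equals $\sigma e^{-(1-\gamma)N}\mathcal I$, where
\[
\mathcal I=\frac1{2\pi i}\int_{\re\zeta=1}e^{N\Phi(\zeta)}(\nu\zeta^q+A)^{-1}\one\,d\zeta,\qquad\Phi(\zeta)=\gamma\zeta-\zeta^\gamma+1-\gamma .
\]
Note that $\Phi(1)=\Phi'(1)=0$, $\Phi''(1)>0$, and $\Phi\ge0$ on $(0,\infty)$. Put $\Phi_\beta(\zeta)=\Phi(\zeta)-\beta\zeta^q$. Choose $r,\beta_0,c_2>0$ so small that, on the square $|\re\zeta-1|\le r$, $|\operatorname{Im}\zeta|\le r$,
\[
\re\Phi_\beta''\ge c_2,\qquad\re\zeta^q\ge\tfrac12,\qquad|\zeta|^q\le2\qquad(0\le\beta\le\beta_0,\ 1\le q\le q_0).
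\]
The function $\re\Phi(1+iy)=1-\re(1+iy)^\gamma$ decreases strictly with $|y|$ and is asymptotic to $-\cos(\gamma\pi/2)|y|^\gamma$. So by (F1), the part $|\operatorname{Im}\zeta|\ge r$ of $\mathcal I$ has norm at most $Ce^{-cN}$ in $X$. On the remaining segment, we write the resolvent as the Laplace transform of $e^{-sA}$. That part of $\mathcal I$ becomes
\begin{equation}\label{inner}
\int_0^\infty k_N(\nu s/N)\,e^{-sA}\one\,ds,\qquad k_N(\beta)=\frac1{2\pi i}\int_{1-ir}^{1+ir}e^{N\Phi_\beta(\zeta)}d\zeta .
\end{equation}
By symmetry, $k_N$ is real.

\textbf{Step III: the sign of $k_N$.} After reducing $\beta_0$, the implicit function theorem gives a real critical point $\zeta_\beta=1+O(\beta)$ of $\Phi_\beta$ in the square, for $0\le\beta\le\beta_0$. For $|y|\le r$,
\[
\re\Phi_\beta(\zeta_\beta+iy)\le\Phi_\beta(\zeta_\beta)-c_2y^2/2 .
\]
Move the segment in \eqref{inner} to $\re\zeta=\zeta_\beta$. The two horizontal connecting segments have length $O(\beta_0)$. If $\beta_0$ is small, $\re\Phi_\beta\le\Phi_\beta(\zeta_\beta)-c_2r^2/4$ on them. On the vertical segment we rescale $y$ by $N^{-1/2}$ and use Taylor's formula and the Gaussian majorant above. This gives, uniformly in $\beta$ and $q$,
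\[
k_N(\beta)=\frac{e^{N\Phi_\beta(\zeta_\beta)}}{\sqrt{2\pi N\Phi_\beta''(\zeta_\beta)}}\,(1+o(1))\ge cN^{-1/2}e^{-2N\beta}\qquad(0\le\beta\le\beta_0)
\]
for large $N$. For $\beta>\beta_0$ we have simply $|k_N(\beta)|\le Ce^{-N\beta/2}$. Hence
\[
k_N(\beta)\ge cN^{-1/2}e^{-2N\beta}-Ce^{-N\beta_0/2}\qquad\text{for all }\beta\ge0 .
\]
Insert this in \eqref{inner}, where $e^{-sA}\one\ge0$. By (F2) and \eqref{lower},
\[
\mathcal I\ge cN^{-1/2}(2\nu+A)^{-1}\one-Ce^{-cN}\dd\ge\Big(cN^{-1/2}\exp\big(-CN^{q_0/(2\gamma)}\big)-Ce^{-cN}\Big)\dd .
\]
Since $q_0<2\gamma$, the last bracket is positive for large $N$.
\end{proof}

\begin{lemma}\label{slow}
Let $q>1$. Let $\ell:(-\infty,a]\to\mathbb R$ be Lipschitz, with $\ell=0$ on $(-\infty,0]$ and $\ell(\theta)=a-\theta$ on $[2a/3,a]$. Then $Y_1=P_q*(\ell\one)$ satisfies
\begin{align}
&Y_1(a)=\int_{a/3}^\infty\big(\ell(a-\tau)-\tau\big)P_q(\tau)\one\,d\tau,\label{s1}\\
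&\|Y_1(\theta)-\ell(\theta)A^{-1}\one\|_X\le\Lip\ell\int_0^\infty\tau\|P_q(\tau)\one\|_X\,d\tau&&(0\le\theta\le a),\label{s2}\\
&\|Y_1(\theta)-Y_1(a)-(a-\theta)A^{-1}\one\|_X\le Ca^{-1}(a-\theta)\Lip\ell&&(5a/6\le\theta\le a).\label{s3}
\end{align}
\end{lemma}
\begin{proof}
Write $Y_1(\theta)=\int_0^\infty\ell(\theta-\tau)P_q(\tau)\one\,d\tau$. The second identity in \eqref{moments} gives \eqref{s1}, and the first gives \eqref{s2}. The expression in \eqref{s3} is the integral of $P_q(\tau)\one$ against $\ell(\theta-\tau)-\ell(a-\tau)-(a-\theta)$. This factor vanishes for $\tau\le a/6$ and is bounded by $2(a-\theta)\Lip\ell$. Lemma~\ref{basic} implies $\|P_q(\tau)\one\|_X\le C\tau^{-2}$, and \eqref{s3} follows.
\end{proof}

Fix a Lipschitz function $\eta_0$ on $\mathbb R$ that is positive on $(0,1)$, zero elsewhere, equal to $\eta$ on $[0,\delta]$, and equal to $1-\theta$ on $[2/3,1]$.

\begin{proposition}\label{return}
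Let $1<q\le q_0$. For all sufficiently large $a$ there is a positive return $Y=P_q*U$ in time $a$, with $U(\theta)\ge\frac a2\eta_0(\theta/a)$ on $\omega$.
\end{proposition}
\begin{proof}
In this proof the constants may depend on $q$, but not on $a$. Apply Lemma~\ref{slow} to $\ell(\theta)=a\eta_0(\theta/a)$, whose Lipschitz constant does not depend on $a$. By \eqref{s1} and \eqref{tail},
\[
\|Y_1(a)\|_\cR\le C\int_{a/3}^\infty\tau^{-q}d\tau\le Ca^{1-q}.
\]
Let $w$ be given by Lemma~\ref{exact} for $y=-Y_1(a)$, and take $a\ge6L$. Put $U(\theta)=\ell(\theta)\one+w(a-\theta)$ and $Y=P_q*U$. Then $Y(a)=0$. Since $|w(a-\theta)|\le Ca^{1-q}(a-\theta)$, we have $U\ge\ell/2$ on $\omega$ for large $a$. The difference $Y-Y_1$ vanishes on $[0,5a/6]$, and by Lemma~\ref{basic} it is Lipschitz in $X$ with constant $Ca^{1-q}$.

On $(0,\delta a]$, Lemma~\ref{start} with $b=a$ gives $Y(\theta)\ge a\,c_1(\theta/a)\dd$. On $[\delta a,5a/6]$, \eqref{s2} and (F2) give $Y\ge(ca-C)\dd$. On $[5a/6,a]$, \eqref{s3} gives
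\[
Y(\theta)=Y(\theta)-Y(a)\ge(c-Ca^{1-q})(a-\theta)\dd .
\]
All three bounds are positive for large $a$.
\end{proof}

\subsection{Approximate controllability}
\begin{theorem}\label{main}
Let $1<q<2$ and $\mu<\lambda_*$. There is $a_0=a_0(\Omega,\omega,q,\mu)$ such that, if $a\ge a_0$ and $(\mathcal H_1)$--$(\mathcal H_3)$ hold, then \eqref{sys} is approximately controllable on $[0,a]$. Moreover, given $z_0,z_1,z_d$ and $\varepsilon$, the control and the solution can be chosen so that:
\begin{itemize}
\item[(a)] if $\mu<\lambda_\Omega$, then $u\ge0$;
\item[(b)] if $\phi=0$, then $z\ge l-2\varepsilon$ on $\overline Q$, where $l=\min\{\min_{\overline\Omega}z_0,\min_{\overline\Omega}z_d\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $q_0=q$. Choose $a_0\ge L$ so that Proposition~\ref{return} applies for $a\ge a_0$, and let $Y=P_q*U$ be the positive return. We look for $z$ in the form $RY+v$, with $R$ large.

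\textbf{Step I: a set of corrections independent of $R$.} Put $K=(1+a)(m(0)|Q|^{1/p}+1)$. Let $\mathcal E$ be the closure in $C(J,Z)$ of the set of functions
\[
C_q(\cdot)\zeta_0+S_q(\cdot)\zeta_1+P_q*h,\qquad\|\zeta_0-z_0\|\le\sup\|\phi\|,\quad\|\zeta_1-z_1\|\le\sup\|\psi\|,\quad\|h\|_{L^p(Q)}\le K .
\]
This set is bounded and convex. By Lemma~\ref{basic}, its restriction to any interval $[\theta_0,a]$ with $\theta_0>0$ is relatively compact. In particular, $\mathcal E(a)=\{e(a):e\in\mathcal E\}$ is covered by finitely many open balls of radius $\varepsilon/2$, with centres $y_j$. By Lemma~\ref{exact}, there are $u_j\in C_c^\infty((0,a)\times\omega)$ with $\|y_j+(P_q*u_j)(a)-z_d\|<\varepsilon/2$. Let $(\beta_j)$ be a continuous partition of unity on $\mathcal E(a)$ subordinate to these balls, and put $\mathcal U(y)=\sum_j\beta_j(y)u_j$. Then
\begin{equation}\label{hit}
\|y+(P_q*\mathcal U(y))(a)-z_d\|<\varepsilon\qquad(y\in\mathcal E(a)).
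\end{equation}
The set $\mathcal B=\mathcal E+\operatorname{conv}\{P_q*u_j\}$ is closed and convex, and is bounded by some number $k$.

\textbf{Step II: choice of $R$.} For $v\in\mathcal B$ we have $RY+v\ge RY-k$. By $(\mathcal H_2)$,
\[
\|F(RY+v)\|_{L^p(Q)}\le(1+a)\,\|m(RY-k)\|_{L^p(Q)} .
\]
Since $Y>0$ in $Q$, the function $m(RY-k)$ is bounded by $m(-k)$ and tends pointwise to $m(+\infty)\le m(0)$ as $R\to\infty$. By dominated convergence, for all large $R$,
\begin{equation}\label{bound}
\|F(RY+v)\|_{L^p(Q)}\le K\qquad\text{for all }v\in\mathcal B .
\end{equation}

\textbf{Step III: the fixed point.} For $v\in\mathcal B$ and $z=RY+v$, define
\begin{gather*}
E(v)=C_q(\cdot)[z_0-\phi(z)]+S_q(\cdot)[z_1-\psi(z)]+P_q*F(z),\\
\mathcal G_1v=C_q(\cdot)[z_0-\phi(z)],\qquad\mathcal G_2v=S_q(\cdot)[z_1-\psi(z)]+P_q*F(z)+P_q*\mathcal U\big(E(v)(a)\big).
\end{gather*}
By \eqref{bound}, $E(v)\in\mathcal E$ and $\mathcal G_1v+\mathcal G_2v'\in\mathcal B$ for all $v,v'\in\mathcal B$. The map $F:C(J,Z)\to C(\overline Q)$ is continuous by $(\mathcal H_1)$. Hence $\mathcal G_2$ is continuous, and its range is relatively compact by Lemma~\ref{basic}.

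Under $(\mathcal H_3)$(i), $\mathcal G_1$ is a contraction and Theorem~\ref{Kras} applies. Under $(\mathcal H_3)$(ii), the set $\phi(RY+\mathcal B)$ is relatively compact by Step I. Then Theorem~\ref{Kras} applies to the pair $0$, $\mathcal G_1+\mathcal G_2$. In both cases there is $v\in\mathcal B$ with
\[
v=E(v)+P_q*\mathcal U\big(E(v)(a)\big).
\]
Thus $z=RY+v$ satisfies \eqref{mild}, and it solves \eqref{sys} with the control
\[
u=RU+\mathcal U\big(E(v)(a)\big)-Vz .
\]
Since $Y(a)=0$, we have $z(a)=v(a)$, and \eqref{hit} gives $\|z(a)-z_d\|<\varepsilon$.

\textbf{Step IV: the additional properties.} If $\mu<\lambda_\Omega$, then $V=0$. The function $U$ is nonnegative and has a positive lower bound on the supports of the $u_j$. So $u\ge0$ for large $R$, which proves (a).

If $\phi=0$, then $\mathcal B$ is compact in $C(J,Z)$, hence equicontinuous on $\overline Q$. The fixed point satisfies $v(0)=z_0$, $\|v(a)-z_d\|<\varepsilon$, and $v=0\ge l$ on $J\times\partial\Omega$. Therefore $z\ge v\ge l-2\varepsilon$ on a neighbourhood of $\partial Q$ that does not depend on $R$. Outside this neighbourhood $Y$ has a positive lower bound, so $z\ge RY-k\ge0$ there for large $R$. This proves (b).
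\end{proof}

\begin{remark}
If $f,g$ are locally Lipschitz in the state variables and $\phi=\psi=0$, Gronwall's lemma shows that the solution associated with $u$ is unique.
\end{remark}

\begin{remark}
The statement in \cite{AEK} allows unbounded maps $\phi,\psi$ with small Lipschitz constants, whereas we require bounded ranges. This requirement cannot simply be deleted from $(\mathcal H_3)$. Take $f=0$, $\phi=0$, a function $\chi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\|\chi\|_{L^2}=1$, and $\psi(z)=a^{-1}I^q[\langle z,\Delta\chi+\mu\chi\rangle](a)\,\chi$. Then \eqref{weak} gives $\langle z(a),\chi\rangle=\langle z_0+az_1,\chi\rangle$ for every control.
\end{remark}

\subsection{Necessity of the conditions}\label{secneg}
In this subsection $0<q<2$ and $\mu\in\mathbb R$ are arbitrary. We add the following hypothesis, which $f=e^{-z}$ satisfies together with $(\mathcal H_1)$ and $(\mathcal H_2)$.
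\begin{itemize}
\item[$(\mathcal H_4)$] There are $r>1$ and $c,C>0$ such that $F(z)\ge c(z^-)^r-C$ on $Q$ for all $z\in C(J,Z)$.
\end{itemize}
Let $\xi_q$ be the first positive zero of $\xi\mapsto E_{q,q}(-\xi)$. For $q\le1$ this function is positive \cite{Sch}, and we put $\xi_q=\infty$. For $1<q<2$, the scalar version of \eqref{moments} shows that $\xi_q<\infty$.

\begin{theorem}\label{neg}
Assume $(\mathcal H_1)$ and $(\mathcal H_4)$, and let $\phi,\psi$ have bounded ranges. If
\[
(\lambda_*-\mu)\,a^q<\xi_q,
\]
then for every $z_0,z_1$ the reachable states $z(a)$ are not dense in $L^2(\Omega)$, and hence not dense in $Z$. This applies to every $a>0$ if $q\le1$ or $\mu\ge\lambda_*$.
\end{theorem}
\begin{proof}
As in \cite[Section 2]{FCZ}, we use a test function that vanishes on $\omega$. Choose $\Lambda>\lambda_*$ with $(\Lambda-\mu)a^q<\xi_q$. Let $D$ be a component of $\Omega\setminus\overline\omega$ with first eigenvalue $\lambda_*$, and let $w>0$ be a first eigenfunction in $D$. By Hopf's lemma, there is $c_0>0$ with $|\nabla w|\ge c_0$ wherever $w\le c_0$. For $\sigma>0$, put $\chi=we^{-\sigma/w}$ in $D$ and $\chi=0$ elsewhere. This function is smooth on $\overline\Omega$ and vanishes on $\omega\cup\partial\Omega$. In $D$,
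\[
\Theta:=\Delta\chi+\Lambda\chi=e^{-\sigma/w}\Big(\sigma^2w^{-3}|\nabla w|^2+(\Lambda-\lambda_*)w-\lambda_*\sigma\Big).
\]
Let $K=\lambda_*/(\Lambda-\lambda_*)$. Where $w\ge K\sigma$, the second term in the bracket dominates the third. Where $w<K\sigma$, the first term is at least $c_0^2K^{-3}\sigma^{-1}\ge\lambda_*\sigma$, provided $\sigma$ is small. Fix such a $\sigma$. Then $0\le\Theta\le Cw^{-4}\chi$ in $D$.

Let $z$ be a solution for any control. By $(\mathcal H_4)$ and Young's inequality, in $D$ we have
\[
z\Theta+F(z)\chi\ge\chi\big(c(z^-)^r-Cw^{-4}z^--C\big)\ge-C\chi\big(1+w^{-4r/(r-1)}\big)\ge-C .
\]
So $b=\langle z,\Theta\rangle+\langle F(z),\chi\rangle$ is bounded below independently of the control. By \eqref{weak}, $y=\langle z,\chi\rangle$ solves
\[
y=y_0+\theta y_1+I^q\big(-(\Lambda-\mu)y+b\big),
\]
with $y_0,y_1$ bounded independently of the control. By the choice of $\Lambda$, the kernel in \eqref{scalar} with $k=\Lambda-\mu$ is positive on $(0,a]$. Hence all reachable states lie in a fixed half-space $\langle z(a),\chi\rangle\ge-C$.
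\end{proof}

\subsection{The control time near $q=1$}
We now show that the time in Theorem~\ref{neg} is asymptotically sharp. We first check that positive returns persist at later times.

\begin{lemma}\label{later}
Let $q>1$. If there is a positive return in a time $a\ge L+2$, then there is one in every time $a'>a$.
\end{lemma}
\begin{proof}
Let $Y$ be the given return and $t=a'-a$. By Lemma~\ref{start} with $b=(t+1)/\delta$, there is a Lipschitz control whose trajectory is at least $c_1(\theta/b)\dd$ on $(0,t+1]$. Cut this control off between $t+1$ and $t+2\le a'-L$. By \eqref{tail}, the resulting state at time $a'$ belongs to $\cR$. Lemma~\ref{exact} cancels it with a Lipschitz control supported in $[a'-L,a']$. The new trajectory $\tilde Y$ is unchanged on $[0,t+1]$, is Lipschitz in $X$, and vanishes at $a'$. Thus $|\tilde Y(\theta)|\le C'(a'-\theta)\dd$ for some $C'$. For large $R$, the function $\tilde Y+RY(\cdot-t)$ is a positive return in time $a'$.
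\end{proof}

\begin{theorem}\label{time}
Let $\mu<\lambda_*$ and $0<\varepsilon<1$, and put
\[
T_q=\frac1{\lambda_*-\mu}\log\frac1{q-1}.
\]
There is $q_1=q_1(\Omega,\omega,\mu,\varepsilon)>1$ such that the following statements hold for $1<q<q_1$.
\begin{itemize}
\item[(i)] If $a\ge(1+\varepsilon)T_q$ and $(\mathcal H_1)$--$(\mathcal H_3)$ hold, then \eqref{sys} is approximately controllable on $[0,a]$.
\item[(ii)] If $a\le(1-\varepsilon)T_q$, $(\mathcal H_1)$ and $(\mathcal H_4)$ hold, and $\phi,\psi$ have bounded ranges, then it is not.
\end{itemize}
\end{theorem}
\begin{proof}
Take $q_0=3/2$ and write $\kappa=q-1$. All limits are taken as $\kappa\downarrow0$.

\textbf{Step I: proof of (ii).} We have $\theta^{q-1}E_{q,q}(-\theta^q)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda\theta}(\lambda^q+1)^{-1}d\lambda$. The derivative of $(\lambda^q+1)^{-1}$ with respect to $q$ is uniformly bounded on $\mathcal C$. Hence
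\[
|\theta^{q-1}E_{q,q}(-\theta^q)-e^{-\theta}|\le C\kappa\qquad(\theta\ge1).
\]
Also $E_{q,q}(-\xi)\to e^{-\xi}$ uniformly on $[0,1]$. Therefore $\xi_q\ge\log(1/\kappa)-C$ for small $\kappa$. Since $T_q^\kappa\to1$, Theorem~\ref{neg} gives (ii).

\textbf{Step II: reduction of (i).} Steps I--III of the proof of Theorem~\ref{main} use only that $a\ge L$ and that a positive return exists. The number $L$ does not depend on $q$, and $T_q\to\infty$. By Lemma~\ref{later}, it therefore suffices to construct a positive return in time $a=(1+\varepsilon)T_q$. For this time,
\[
\kappa=e^{-\beta a},\qquad\beta=\frac{\lambda_*-\mu}{1+\varepsilon}.
\]
Positive returns do not depend on $V$. So by Lemma~\ref{feedback} we may assume $\alpha>\beta$ during the construction.

\textbf{Step III: a ramp, a pulse and a correction.} Put
\[
\ell(\theta)=\max\{0,\min(\theta-1,a-\theta)\},\qquad Y_1=P_q*(\ell\one),\qquad Y_2=P_q*(\eta_0\one).
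\]
The function $j(\tau)=\tau-\ell(a-\tau)$ satisfies $0\le j\le\tau$, vanishes for $\tau\le a/3$, and equals $\tau$ for $\tau\ge a$. By \eqref{s1}, \eqref{tail} and \eqref{expansion}, we have in $\cR$
\[
Y_1(a)=\sigma_1A^{-2}\one+o(1),\qquad\sigma_1=c_q\int_{a/3}^\infty j(\tau)\tau^{-q-1}d\tau .
\]
The number $\sigma_1$ lies between $c_qa^{-\kappa}/\kappa$ and $c_q(a/3)^{-\kappa}/\kappa$, so $\sigma_1\to1$. In the same way,
\[
Y_2(a)=-\sigma_2A^{-2}\one+O(e^{-\alpha a}+\kappa a^{-5/2}),\qquad\sigma_2=c_q\int_0^1\eta_0(s)(a-s)^{-q-1}ds .
\]
Put $K=\sigma_1/\sigma_2$. It is comparable to $a^2/\kappa=a^2e^{\beta a}$. The leading terms cancel, and
\[
\|Y_1(a)+KY_2(a)\|_\cR\le o(1)+Ca^2e^{(\beta-\alpha)a}+Ca^{-1/2}=o(1).
\]
By Lemma~\ref{exact}, there is a controlled trajectory $Y_3$ such that $Y=Y_1+KY_2+Y_3$ vanishes at time $a$. This trajectory is zero on $[0,a-L]$ and has Lipschitz constant $o(1)$ in $X$.

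\textbf{Step IV: positivity.} By \eqref{tail} and \eqref{expansion}, $\|P_q(\tau)\one\|_X\le C(e^{-\alpha\tau}+\kappa\tau^{-q-1})$ for $\tau\ge1$. So the integral in \eqref{s2} is bounded uniformly in $q$, and
\[
Y_1(\theta)\ge(c\,\ell(\theta)-C)\dd .
\]
Let $H=P_1*(\eta_0\one)$ be the response of the heat equation to the pulse. By Lemma~\ref{start}, $H(\delta)\ge c\,\dd$. Comparison with the first eigenfunction then gives $H(\theta)\ge ce^{-\alpha\theta}\dd$ for $\theta\ge\delta$. By dominated convergence, $P_q\to P_1$ in $L^1(0,2;\mathcal L(L^p,X))$, so $\|Y_2-H\|_X=o(1)$ uniformly on $[0,2]$. For $\theta\ge2$, \eqref{expansion} gives $\|Y_2(\theta)-H(\theta)\|_X\le C\kappa\theta^{-2}$. We take $a\ge L^2$ and distinguish four intervals.

On $(0,\delta]$ we have $Y=KY_2\ge Kc_1(\theta)\dd$, by Lemma~\ref{start}.

On $[\delta,a^{3/4}]$ we have $Y_2\ge ce^{-\alpha\theta}\dd$, because $\kappa\exp(\alpha a^{3/4})\to0$. Hence $Y\ge(cK\exp(-\alpha a^{3/4})-C)\dd\ge\dd$ for small $\kappa$.

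On $[a^{3/4},a-\sqrt a]$ we have $Y\ge(c\,\ell(\theta)-C-Ca^2\theta^{-2})\dd$. If $\theta\le a/2$, then $\ell\ge a^{3/4}-1$ and $a^2\theta^{-2}\le\sqrt a$. If $\theta\ge a/2$, then $\ell\ge\sqrt a$ and $a^2\theta^{-2}\le4$. In both cases $Y\ge\dd$ for small $\kappa$.

On $[a-\sqrt a,a]$ we use $Y_2'=P_q*(\eta_0'\one)$. Since $\int\eta_0'=0$, we have $\int_0^1\eta_0'(s)(\theta-s)^{-q-1}ds=O(\theta^{-3})$. So \eqref{tail} and \eqref{expansion} give
\[
K\|Y_2'(\theta)\|_X\le CK\big(e^{-\alpha(a-\sqrt a)}+\kappa a^{-5/2}\big)=o(1).
\]
Together with \eqref{s3} and the Lipschitz bound for $Y_3$, this yields $Y(\theta)=Y(\theta)-Y(a)\ge(c-o(1))(a-\theta)\dd$. Thus $Y$ is a positive return.
\end{proof}

Theorems~\ref{main}, \ref{neg} and \ref{time} combine to give the following statement.
\begin{corollary}\label{cor}
Let $0<q<2$, $\mu\in\mathbb R$, $F(z)=e^{-z}$ and $\phi=\psi=0$. System \eqref{sys} is approximately controllable at some time if and only if $q>1$ and $\mu<\lambda_*$. In that case it is so at all large times, and the infimum $a_*(q)$ of the controllability times satisfies
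\[
a_*(q)\ge\Big(\frac{\xi_q}{\lambda_*-\mu}\Big)^{1/q},\qquad\lim_{q\downarrow1}\frac{a_*(q)}{\log\frac1{q-1}}=\frac1{\lambda_*-\mu}.
\]
\end{corollary}

\section*{Example}
Let $\Omega=(0,\pi)$ and $\omega=(\pi/3,2\pi/3)$, so that $\lambda_\Omega=1$ and $\lambda_*=9$. With the Volterra term of the example in \cite{AEK}, consider for $0<q<2$
\[
\begin{cases}
\displaystyle{}^cD^qz=z_{xx}+\mu z+e^{-z}+\int_0^\theta\frac{e^\tau}{\sqrt2+|z(\tau,x)|}\,d\tau+\one u,\qquad z(\theta,0)=z(\theta,\pi)=0,\\[2mm]
\displaystyle z(0)+\sum_{i=1}^ka_i\tanh z(\theta_i)=z_0,\qquad z'(0)+\sum_{i=1}^k\gamma_i\tanh z(\theta_i)=z_1,
\end{cases}
\]
where $0<\theta_i\le a$ and the real numbers $a_i,\gamma_i$ are arbitrary. Hypotheses $(\mathcal H_1)$--$(\mathcal H_4)$ hold. The system is therefore approximately controllable for large $a$ exactly when $q>1$ and $\mu<9$. If moreover $\mu<1$, nonnegative controls suffice. As $q\downarrow1$, the time needed is asymptotic to $(9-\mu)^{-1}\log\frac1{q-1}$.

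Now let $\Omega$ and $\omega$ be general, with $1<q<2$, $\mu=0$ and $\phi=\psi=0$.
\begin{itemize}
\item The combustion equation ${}^cD^qz=\Delta z+e^z+\one u$ is approximately controllable for $a\ge a_0$, with $u\le0$. This follows by applying Theorem~\ref{main} to $-z$. In particular, the control keeps the solution bounded on $[0,a]$, however large the data are.
\item Consider the singular equation ${}^cD^qz=\Delta z-(1+z)^{-2}+\one u$, with $z_0,z_d>-1$ and any $z_1$. With $l$ as in Theorem~\ref{main}(b), replace $z$ by $\max(z,(l-1)/2)$ in the nonlinear term and take $\varepsilon<(1+l)/4$. The controlled solution never meets the truncation. So for $a\ge a_0$ the target is approached by nonnegative controls, and the solution never touches the value $-1$.
\item The equation ${}^cD^qz=\Delta z+z^2+\one u$ is not approximately controllable at any time. Indeed, write $z^2=\lambda_*z+(z^2-\lambda_*z)$ and apply Theorem~\ref{neg} with $\mu=\lambda_*$. Thus some restriction on one half-line is needed.
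\end{itemize}

\section*{Conclusion}
For the diffusion-wave equation with an interior control and $\mu<\lambda_*$, the usual uniform bound on the nonlinearity can be replaced by a bound on one half-line, provided the control time is large. This is false for $q\le1$, and the time required grows like $(\lambda_*-\mu)^{-1}\log\frac1{q-1}$ as $q\downarrow1$. Our trajectories pass through the target at high speed, so the method does not control the pair $(z(a),z'(a))$. That problem is not settled here. Neither is the exact value of $a_*(q)$ for fixed $q$, nor the case of nonlinearities such as $\pm z^3$.

\end{document}
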